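# Non-Monotonicity of the Linear Best-Worst Method: Sharp Bounds and the Cost of Repairing It

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear model of the Best-Worst Method (BWM) is a standard tool for weighting decision criteria. Ratandhara and Kumar solved it in closed form and observed that its weights may fail to react when a comparison is changed. We show that the weights can react in the wrong direction, and we determine by how much. Throughout, all comparisons lie between 1 and the best-to-worst value $a$.

Changing one comparison in favour of a criterion can divide its weight by a factor arbitrarily close to $2$ if it is the best criterion, and to $5/3$ otherwise. These constants are never reached, and they are approached as $a$ and the number of criteria grow.

We then bound the cost of removing this defect. For $a\ge2$ and unboundedly many criteria, every monotone weighting method exceeds the optimal objective value of the linear model by a worst-case factor of at least $3a/(2a+1)$. This is $27/19$ on the Saaty scale. The bound is exact on inputs with $a_{bi}a_{iw}\ge a$ for all $i$. Over all inputs and all $a$, the best possible factor lies between $3/2$ and $(1+\sqrt5)/2$. It is exactly $2$ for methods that minimize the largest deviation relative to the weight of the worst criterion.

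## 1 Introduction

Criteria weights are a basic input of Multi-Criteria Decision-Making, and they are often elicited through pairwise comparisons. In the Best-Worst Method (BWM) of Rezaei [8], each criterion is compared only with the best and the worst criterion. The original model is nonlinear and may have many optimal solutions, so Rezaei [9] later proposed a linear model with a unique solution.

Several studies have examined the mathematics of these models. Beemsterboer et al. [1] showed that the linear and nonlinear weights can differ substantially. Liang et al. [5] developed consistency measures and thresholds. Tu et al. [10] and Csató [3] studied ordinal violations, in which the weights contradict the order expressed by a single set of judgments. Wu et al. [11] solved the nonlinear model analytically, and Ratandhara and Kumar did so for the multiplicative [6] and the linear [7] models.

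Our starting point is [7, Corollary 1], which shows that certain changes in the data leave the linear weights unchanged. Its authors regard this low sensitivity as a limitation of the model. Two questions remain. How badly can the model respond to a change? How much accuracy must be given up to make it respond correctly?

The relevant axioms are due to Csató and Petróczy [4], who trace the idea back to Landau. They require that a more favourable judgment should lower neither the weight nor the rank of an alternative. For complete comparison matrices, they showed that the geometric mean satisfies both axioms and the eigenvector method violates both. Bozóki and Csató [2] list the extent of these violations among the open questions on the eigenvector method. We are not aware of an earlier analysis of these axioms for the linear BWM.

In this article, we prove that the linear BWM violates both axioms, and that its weight violations have sharp worst-case factors $2$ and $5/3$ (Theorem 2). We then prove a lower bound on the loss in objective value that applies to every weight-monotone method (Theorem 3). Finally, we give monotone methods whose loss is optimal in two restricted settings and within 8% of optimal in the unrestricted worst case (Theorem 4). One of them uses a weight set that appears as an auxiliary device in a proof in [7].

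Section 2 fixes the definitions and recalls the solution of the linear BWM. Section 3 contains the results and numerical examples. Section 4 concludes and states what remains open.

## 2 Basic Concepts and the Linear Best-Worst Method

### 2.1 Preliminaries

Let $C=\{1,\dots,n\}$, $n\ge3$, index the criteria $c_1,\dots,c_n$. Let $b$ and $w$ index the best and the worst criterion, and let $D=C\setminus\{b,w\}$. A Pairwise Comparison System (PCS) $A=(A_b,A_w)$ consists of real numbers
$$a=a_{bw}>1,\qquad p_i=a_{bi}\in[1,a],\qquad q_i=a_{iw}\in[1,a]\qquad(i\in D).$$
On the Saaty scale these are integers not exceeding 9. The PCS is *consistent* if $p_iq_i=a$ for all $i\in D$.

A *weight set* $W=(w_1,\dots,w_n)$ is a nonnegative vector with sum 1. A *weighting method* assigns a positive weight set $W(A)$ to every PCS $A$, for every $n$.

**Definition 1.** Let two PCSs $A$ and $A'$ differ in exactly one comparison $a_{ij}$. The change from $A$ to $A'$ *favours* $c_i$ if $a_{ij}$ is raised, and it favours $c_j$ if $a_{ij}$ is lowered.

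**Definition 2.** A method is *weight-monotone* [4] if $w_i(A')\ge w_i(A)$ whenever the change favours $c_i$. It is *ratio-monotone* if every such change satisfies $w_i(A')/w_k(A')\ge w_i(A)/w_k(A)$ for all $k\in C$.

A ratio-monotone method is weight-monotone, because $1/w_i=\sum_k w_k/w_i$. It also never lowers the rank of the favoured criterion. Our lower bounds assume only weight monotonicity, while our constructions are ratio-monotone.

### 2.2 Linear BWM

The linear BWM [9] minimizes
$$\epsilon_W=\max\{|w_b-p_iw_i|,\ |w_i-q_iw_w|,\ |w_b-aw_w| : i\in D\}$$
over all weight sets. We denote the optimal weights by $w_i^*$ and the optimal value by $\epsilon^*$.

To write the three cases of the solution in [7] as one, put $r_i=p_iq_i$ for $i\in D$. Add an index $0$ with $r_0=a$ and $p_0=0$, and let $D_0=D\cup\{0\}$. Define
$$\eta_{u,l}=\frac{r_u-r_l}{p_u+p_l+2},\qquad \eta=\max_{u,l\in D_0}\eta_{u,l}.$$
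Call a pair $(u,l)$ *critical* if it attains this maximum. For such a pair, set
$$B=r_l+(p_l+1)\eta=r_u-(p_u+1)\eta,\qquad T=B+\eta .$$
The inequalities $\eta_{j,l}\le\eta$ and $\eta_{u,j}\le\eta$ give
$$|B-r_j|\le(p_j+1)\eta\qquad(j\in D_0).\tag{1}$$
In particular, $B=\min_j\{r_j+(p_j+1)\eta\}$ does not depend on the critical pair. Define
$$x_w=1,\qquad x_b=B,\qquad x_i=\min\{q_i+\eta,\ T/p_i\}\quad(i\in D),\qquad \sigma=\sum_{k\in C}x_k .$$
By (1),
$$x_i\ge\max\{q_i-\eta,\ (B-\eta)/p_i\}\qquad(i\in D).\tag{2}$$
For a critical pair $(u,l)$, the definition of $B$ gives
$$x_u=q_u-\eta=\frac{T}{p_u}\ \text{ if }u\in D,\qquad x_l=q_l+\eta=\frac{B-\eta}{p_l}\ \text{ if }l\in D.\tag{3}$$
As in [7], let $\mathcal W_\eta$ be the collection of weight sets with $\epsilon_W=\eta w_w$.

**Theorem 1** ([7, Section 3.1]). *The unique optimal weight set is $x/\sigma$, and $\epsilon^*=\eta/\sigma$. Every weight set satisfies $\epsilon_W\ge\eta w_w$. If $W\in\mathcal W_\eta$, then $w_b=Bw_w$ and $w_k\le x_kw_w$ for all $k\in C$.*

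We include a short proof for completeness.

*Proof.* If $\eta=0$, the PCS is consistent and $x/\sigma$ is the only weight set with $\epsilon_W=0$. So let $\eta>0$.

By the triangle inequality, every weight set satisfies $|w_b-r_jw_w|\le(p_j+1)\epsilon_W$ for $j\in D_0$. Applying this to a critical pair gives $w_w\le\epsilon_W/\eta$, and equality forces $w_b=Bw_w$. It follows that
$$w_b\le r_lw_w+(p_l+1)\epsilon_W\le \frac{B\epsilon_W}{\eta},\qquad w_i\le\min\Big\{q_iw_w+\epsilon_W,\frac{w_b+\epsilon_W}{p_i}\Big\}\le\frac{x_i\epsilon_W}{\eta}.$$
Summing gives $\epsilon_W\ge\eta/\sigma$, with equality only if $W=x/\sigma$. By (1) and (2), $x/\sigma$ attains this value. ∎

Thus $\mathcal W_\eta$ consists of the weight sets that minimize the largest deviation relative to $w_w$.

**Definition 3.** The *cost* of a method on a class of PCSs is the least $\rho\ge1$ such that $\epsilon_{W(A)}\le\rho\,\epsilon^*(A)$ for every $A$ in the class. It is infinite if there is no such $\rho$.

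## 3 Monotonicity Analysis of the Linear BWM

We first construct a family of monotone methods. We then use it to bound the adverse response of the linear BWM and to study the cost of monotonicity.

**Notations.** Primed quantities refer to $A'$. We write
$$\Gamma(a)=\frac{2a^2+a+1}{a^2+a+2}<2 .$$

### 3.1 Construction of Monotone Methods

Call a positive continuous function $f(p,q,s)$, defined for $p\ge1$ and $q,s>0$, *admissible* if it has the following properties.

1. $f(p,q,pq)=q$, and $f(p,tq,ts)=tf(p,q,s)$ for all $t>0$.
2. $f$ is non-increasing in $p$, non-decreasing in $q$ and strictly increasing in $s$.
3. $f-q$ is non-increasing in $q$.

Given a PCS, put
$$e_0(s)=s-a,\qquad e_k(s)=f(p_k,q_k,s)-q_k\quad(k\in D),\qquad \Phi(s)=\max_{j\in D_0}e_j(s)+\min_{j\in D_0}e_j(s).$$
Each $e_j$ is continuous, strictly increasing and zero at $r_j$. So $\Phi$ has a unique zero $\beta$, which we call the *level*. The *balanced method* of $f$ returns the normalization of the vector
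$$y_w=1,\qquad y_b=\beta,\qquad y_k=f(p_k,q_k,\beta)\quad(k\in D).$$

**Proposition 1.** *Every balanced method is ratio-monotone, and its level is non-decreasing in each comparison.*

*Proof.* Each $e_j(s)$ is non-increasing in each comparison, so $\beta$ is non-decreasing in each comparison. This holds for arbitrary positive values of $a$ and the $q_k$. Also, $y_k/\beta=f(p_k,q_k/\beta,1)$ for $k\in D$. Hence, when one comparison is raised,
$$y_k'\ge y_k\qquad\text{and}\qquad y_k'/\beta'\le y_k/\beta\tag{4}$$
for $k\in\{b,w\}$ and for every $k\in D$ whose two comparisons are unchanged.

We must show that raising $a_{ij}$ decreases none of the ratios $y_i/y_k$ and $y_k/y_j$. There are three possibilities.

(i) *$a$ is raised.* Then (4) holds for all $k$, which is the claim.

(ii) *$q_i$ is multiplied by $t>1$.* Then $y_i'\ge y_i$, so no ratio $y_k/y_w$ decreases. Multiplying $a$ and all the $q_k$ by $t$ would give the level $t\beta$, so $\beta'\le t\beta$. Therefore
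$$y_i'/\beta'=f(p_i,tq_i/\beta',1)\ge y_i/\beta .$$
By (4), no ratio $y_i/y_k$ decreases.

(iii) *$p_i$ is raised.* Then $y_i'/\beta'\le y_i/\beta$, so no ratio $y_b/y_k$ decreases. Suppose that $y_i'>y_i$. This requires $\beta'>\beta$, and then $e_j'(\beta')>e_j(\beta)$ for every $j\in D_0$. This contradicts $\Phi'(\beta')=\Phi(\beta)=0$. So $y_i'\le y_i$, and by (4) no ratio $y_k/y_i$ decreases. ∎

**Lemma 1.** *For every PCS, $\eta\le\frac{a^2-1}{a+3}$ and $B\ge2\eta+1$. Moreover, $T$ is non-decreasing in each comparison.*

*Proof.* The two inequalities are clear if $\eta=0$. Otherwise, let $(u,l)$ be critical.

- If $u,l\in D$, then $\eta\le\frac{p_ua-1}{p_u+3}\le\frac{a^2-1}{a+3}$.
- If $l=0$, then $\eta\le\frac{a(p_u-1)}{p_u+2}\le\frac{a(a-1)}{a+2}\le\frac{a^2-1}{a+3}$.
- If $u=0$, then $\eta\le\frac{a-1}3\le\frac{a^2-1}{a+3}$.

In particular, $\eta\le a-1$. So $B=r_l+(p_l+1)\eta\ge1+2\eta$, both for $l\in D$ and for $l=0$.

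For the last claim, put
$$U(\lambda)=\max\Big\{a,\ \max_{i\in D}p_i\max\{q_i-\lambda,0\}\Big\},\qquad V(\lambda)=\min_{j\in D_0}\{r_j+(p_j+2)\lambda\}.$$
The function $U$ is non-increasing and $V$ is increasing. By (1) and the definition of $B$, we have $U(\eta)=V(\eta)=T$. Hence $T=\min_{\lambda\ge0}\max\{U(\lambda),V(\lambda)\}$. For fixed $\lambda$, both $U$ and $V$ are non-decreasing in each comparison, so $T$ is too. ∎

Let $F_1$ be the balanced method of the admissible function
$$f_1(p,q,s)=\frac{s+q}{p+1}.$$

**Proposition 2.** *The level of $F_1$ is $B$, so that*
$$y_w=1,\qquad y_b=B,\qquad y_i=\frac{B+q_i}{p_i+1}\quad(i\in D).\tag{5}$$
*Its weight set lies in $\mathcal W_\eta$, and $y_k\le x_k\le\Gamma(a)y_k$ for all $k\in C$. Consequently, $\epsilon_W\le\Gamma(a)\epsilon^*$.*

*Proof.* Here $e_j(B)=(B-r_j)/(p_j+1)$. By (1), these numbers lie in $[-\eta,\eta]$, and a critical pair attains both endpoints. So the level is $B$. Since $y_i-q_i=B-p_iy_i=e_i(B)$, the weight set lies in $\mathcal W_\eta$. Theorem 1 now gives $y_k\le x_k$.

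A minimum is at most a weighted mean, so for $i\in D$,
$$x_i\le\frac{(q_i+\eta)+p_i\,(T/p_i)}{p_i+1}=y_i\Big(1+\frac{2\eta}{B+q_i}\Big)\le y_i\Big(1+\frac{\eta}{\eta+1}\Big)\le\Gamma(a)y_i .$$
The last two steps use Lemma 1. Finally, $\epsilon_W=\eta/\sum_ky_k\le\Gamma(a)\eta/\sigma$. ∎

*Remark.* The vector (5) is used in the proof of [7, Proposition 2] to show that $\mathcal W_\eta$ is nonempty. As a weighting method, it is free of the insensitivity described in [7, Corollary 1]. Raising $q_i$ strictly increases $y_i/y_w$, and lowering $p_i$ strictly increases $y_i/y_b$. By Proposition 1, either change strictly increases $w_i$.

### 3.2 Adverse Response of the Optimal Weights

**Theorem 2.** *Let the change from $A$ to $A'$ favour $c_i$. Then the following statements hold.*

1. *If $i=b$, then $w_i^*(A)/w_i^*(A')\le\Gamma(a')<2$.*
2. *If $i\ne b$, then $w_i^*(A)/w_i^*(A')<5/3$.*
3. *For every integer $a\ge3$, there are such changes between integer PCSs with $a_{bw}=a$ for which, as $n\to\infty$,*
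$$\frac{w_i^*(A)}{w_i^*(A')}\to\begin{cases}\dfrac{a(4a+3)}{(a+2)(2a+1)}&\text{for }i=b,\\[3mm]\dfrac{5a}{3(a+2)}&\text{for }i\in D,\text{ and also for }i=w.\end{cases}$$

*Letting $a\to\infty$ shows that the constants $2$ and $5/3$ are best possible.*

*Proof of statement 1.* Let $y$ be as in (5). By Propositions 1 and 2, for every $k$,
$$\frac{x_k'}{B'}\le\Gamma(a')\frac{y_k'}{B'}\le\Gamma(a')\frac{y_k}{B}\le\Gamma(a')\frac{x_k}{B}.$$
Summing over $k$ gives the claim.

*Proof of statement 2.* It suffices to prove $x_k'/x_i'<\frac53\,x_k/x_i$ for every $k\ne i$. For $k\in D$, put
$$h_k=\min\Big\{\frac T{p_k},\ \frac{T+2q_k}{p_k+2}\Big\}.$$
We claim that
$$h_k\le x_k<\tfrac53h_k.\tag{6}$$
By (1), $T\le r_k+(p_k+2)\eta$. So the second term in $h_k$ is at most $q_k+\eta$, which gives $h_k\le x_k$. If $h_k=T/p_k$, then $x_k=h_k$. Otherwise, since $T>3\eta$ by Lemma 1,
$$x_k\le\frac{2(q_k+\eta)+p_k\,(T/p_k)}{p_k+2}=h_k\Big(1+\frac{2\eta}{T+2q_k}\Big)<\frac53h_k .$$

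Note that $h_k$ is non-decreasing in $T$ and $q_k$, while $h_k/T$ is non-increasing in $T$. Both $B$ and $T$ are non-decreasing in each comparison, by Propositions 1 and 2 and Lemma 1. There are three possibilities.

(i) *$i=w$.* Either $a$ or some $q_j$ is lowered. So $B'\le B$, $T'\le T$, and $h_k'\le h_k$ for all $k\in D$. By (6), $x_k'<\frac53x_k$ for all $k$, as required.

(ii) *$i\in D$ and $p_i$ is lowered.* As in (i), $x_k'<\frac53x_k$ for all $k\ne i$. It remains to show that $x_i'\ge x_i$. For $j\ne i$, the change strictly decreases $\eta_{i,j}$ and strictly increases $\eta_{j,i}$. All other values $\eta_{u,l}$ are unchanged.

If $\eta'<\eta$, then a critical pair of $A$ has $u=i$. By (2) and (3), $x_i=q_i-\eta<q_i-\eta'\le x_i'$.

If $\eta'\ge\eta$, take a critical pair $(u,l)$ of $A'$. If $l=i$, then $x_i'=q_i+\eta'\ge x_i$. If $l\ne i$, then $\eta'=\eta'_{u,l}\le\eta_{u,l}\le\eta$, so equality holds throughout. Hence $u\ne i$, the pair is critical for $A$ too, and $T'=T$. The definition of $x_i$ then gives $x_i'\ge x_i$.

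(iii) *$i\in D$ and $q_i$ is raised.* Now $T'\ge T$, and $x_k'/T'<\frac53\,x_k/T$ for all $k\ne i$. For $k\in D$ this follows from (6), and for $k=w$ it is clear. For $k=b$ it follows from $B'/T'\le1$ and $B/T>2/3$. It remains to show that $x_i'/T'\ge x_i/T$. For $j\ne i$, the change strictly increases $\eta_{i,j}$ and strictly decreases $\eta_{j,i}$.

If $\eta'<\eta$, then a critical pair of $A$ has $l=i$. By (2) and (3),
$$\frac{x_i}T=\frac{1-2\eta/T}{p_i}\le\frac{1-2\eta'/T'}{p_i}\le\frac{x_i'}{T'}.$$

If $\eta'\ge\eta$, take a critical pair $(u,l)$ of $A'$. If $u=i$, then $x_i'/T'=1/p_i\ge x_i/T$. If $u\ne i$, then as in (ii) we get $l\ne i$, $\eta'=\eta$ and $T'=T$. So $x_i'\ge x_i$.

*Proof of statement 3.* Let $A[p,q]$ be the PCS
$$A_b=(1,p,3,\dots,3,a),\qquad A_w=(a,q,1,\dots,1,1)^T,$$
with $b=1$ and $w=n$. Let $k$ denote any of the $n-3$ identical criteria. The formulas of Section 2.2 give the following values.

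| PCS | Critical pair | $\eta$ | $x_b$ | $x_2$ | $x_k$ |
|---|---|---|---|---|---|
| $A[1,a]$ | $(0,k)$ | $\frac{a-3}5$ | $\frac{4a+3}5$ | $a$ | $\frac{a+2}5$ |
| $A[a,1]$ | $(0,k)$ | $\frac{a-3}5$ | $\frac{4a+3}5$ | $1$ | $\frac{a+2}5$ |
| $A[a,a]$ | $(2,0)$ | $\frac{a(a-1)}{a+2}$ | $\frac{a(2a+1)}{a+2}$ | $\frac{3a}{a+2}$ | $\frac{a^2}{a+2}$ |
| $A[1,1]$ | $(0,2)$ | $\frac{a-1}3$ | $\frac{2a+1}3$ | $\frac{a+2}3$ | $\frac a3$ |

These values do not depend on $n$. So, for $i\in\{b,2,w\}$, the ratio $w_i^*(A)/w_i^*(A')$ tends to $(x_i/x_k)(x_k'/x_i')$ as $n\to\infty$. The three stated limits come from the following changes:

- $A[1,a]\to A[a,a]$, which favours $c_b$;
- $A[a,1]\to A[a,a]$, which favours $c_2$;
- $A[1,a]\to A[1,1]$, which favours $c_w$. ∎

*Remark.* On the Saaty scale, the supremum of the factor for the best criterion therefore lies between $351/209\approx1.68$ and $\Gamma(9)=43/23\approx1.87$.

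Adverse responses also occur for nearly consistent data.

**Proposition 3.** *Let $2\le d\le a$, $n\ge4$ and $M=(n-3)a/d$. For $t\in[1,a]$, let $E(t)$ be the PCS*
$$A_b=(1,t,d,\dots,d,a),\qquad A_w=(a,a,a/d,\dots,a/d,1)^T .$$
*Then $E(1)$ is consistent, and for $E(t)$,*
$$\eta=\frac{a(t-1)}{t+2},\qquad \sigma=2a+1+M+\frac{2M\eta}a,\qquad w_b^*=\frac{a+\eta}{\sigma}.$$
*If $M>2a+1$, then $w_b^*$ is strictly decreasing in $t=a_{b2}$ on the whole interval $[1,a]$.*

*Proof.* We have $r_2=ta$, and every other $r_j$ equals $a$. So $(2,0)$ is critical, $B=a+\eta$ and $x_2=a-\eta$. Since $d\ge2$, the other criteria in $D$ have $x_k=(a+2\eta)/d$. This gives the formulas. The derivative of $w_b^*$ with respect to $\eta$ has the sign of $2a+1-M$, and $\eta$ is strictly increasing in $t$. ∎

The consistency ratio of [7] is $\epsilon^*$ divided by a positive number that depends only on $n$ and $a$. Taking $d=2$ and letting $t\to1$ in Proposition 3 gives the following.

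**Corollary 1.** *Let $a>2$ and $n\ge8$, and allow real-valued comparisons. Then the linear BWM violates weight monotonicity between PCSs whose consistency ratios are both arbitrarily small.*

### 3.3 Cost of Monotonicity

Let $\mathcal A_a^+$ be the class of PCSs, with any number of criteria, in which $a_{bw}=a$ and $p_iq_i\ge a$ for all $i\in D$. In the notation of [7], the set $D_1$ is empty. The class contains, for instance, all judgments with $p_i+q_i=a+1$, since then $p_iq_i-a=(p_i-1)(q_i-1)\ge0$.

**Theorem 3.** *Let $a\ge2$. Every weight-monotone method has cost at least $\frac{3a}{2a+1}$ on $\mathcal A_a^+$. This holds already on the members of $\mathcal A_a^+$ whose comparisons all equal $1$ or $a$.*

*Proof.* Take $d=a$ in Proposition 3, so that $M=n-3$. We may assume that the cost is finite. Then the method has zero deviation on the consistent PCS $E(1)$, so it gives the best criterion the weight $a/(2a+1+M)$ there.

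Let $W$ be its weight set on $E(a)$. The change from $E(1)$ to $E(a)$ favours $c_b$, so
$$w_b\ge\frac a{2a+1+M}.$$
In $E(a)$ we have $a_{bw}=a_{2w}=a_{b2}=a$. Therefore
$$w_b\le aw_w+\epsilon_W\le w_2+2\epsilon_W\le\frac{w_b+\epsilon_W}a+2\epsilon_W,$$
that is, $\epsilon_W\ge\frac{a-1}{2a+1}w_b$. By Proposition 3,
$$\epsilon^*(E(a))=\frac{a(a-1)}{(2a+1)(a+2)+3aM}.$$
Combining these gives
$$\frac{\epsilon_W}{\epsilon^*(E(a))}\ge\frac{(2a+1)(a+2)+3aM}{(2a+1)(2a+1+M)}.$$
The right-hand side tends to $\frac{3a}{2a+1}$ as $n\to\infty$. ∎

The PCS $E(a)$ used here is one of the extremal systems from which the consistency index is computed in [7, Theorem 3].

For the general upper bound, put $\varphi=\frac{1+\sqrt5}2$ and $\mu=\sqrt5-1$. We use the identities $\varphi^2=\varphi+1$, $\varphi\mu=2$ and $2+\mu=2\varphi$.

**Lemma 2.** *Let $p\ge1$, $q>0$, $z=1-pq>0$ and $0\le\lambda\le\frac12$. Put $\kappa=\varphi-\mu\lambda$ and $N=p+1+\mu z$. Then*
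$$\min\Big\{\kappa q+\lambda,\ \frac{\kappa+\lambda}p\Big\}\le\varphi\Big(q+\frac{\varphi z}N\Big).$$

*Proof.* Put $v=1-\mu q$ and $R=\varphi^2z/N$, and note that $N=\sqrt5+pv$. Suppose that both terms of the minimum exceed $\varphi q+R$. Then
$$\lambda v>R\qquad\text{and}\qquad\varphi z>pR+(\mu-1)\lambda .$$
In particular, $v>0$.

Substitute $\lambda>R/v$ into the second inequality and use $pv+\mu-1=N-2$. This gives $Nv>\varphi(N-2)$, which rearranges to
$$N(1+2q)<2\varphi^2.\tag{7}$$
The first inequality and $\lambda\le\frac12$ give $Nv>2\varphi^2z$. Together with (7), this yields $1-\mu q>(1+2q)(1-pq)$, that is, $p(1+2q)>2\varphi$. Hence
$$N(1+2q)>\sqrt5(1+2q)+2\varphi v=\sqrt5+2\varphi+(2\sqrt5-4)q>2+2\varphi=2\varphi^2,$$
contradicting (7). ∎

**Theorem 4.** *The following statements hold, whether "monotone" means weight-monotone or ratio-monotone.*

1. *For every $a\ge2$, the least cost of a monotone method on $\mathcal A_a^+$ is exactly $\frac{3a}{2a+1}$.*
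2. *Among monotone methods whose weight set always lies in $\mathcal W_\eta$, the least cost on the class of all PCSs is exactly $2$. It is attained by $F_1$.*
3. *On the class of all PCSs, every monotone method has cost at least $3/2$, and some monotone method has cost at most $\varphi$.*

*Proof of statement 1.* The lower bound is Theorem 3. For the upper bound, take the balanced method of the admissible function
$$f_2(p,q,s)=\max\Big\{\frac sp,\ \frac{s+q}{p+1}\Big\}.$$
Let $A\in\mathcal A_a^+$. Since every $r_j\ge a$, some pair $(u,0)$ is critical. So $B=a+\eta$ and $\eta\le a(a-1)/(a+2)$. We have $e_0(B)=\eta$ and $e_u(B)=-\eta$. For $k\in D$, there are two cases.

- If $r_k\le B$, then $f_2(p_k,q_k,B)=B/p_k$ and $e_k(B)=(B-r_k)/p_k\in[0,\eta]$.
- If $r_k\ge B$, then $f_2(p_k,q_k,B)=f_1(p_k,q_k,B)$ and $e_k(B)\in[-\eta,0]$.

So the level is $B$. Each $B-p_ky_k$ equals $0$ or $e_k(B)$, and hence $\epsilon_W=\eta/\sum_ky_k$. Since $y_k\ge B/p_k$ for $k\in D$, we have $x_k\le(T/B)y_k$ for all $k\in C$. The claim follows from
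$$\frac TB=\frac{a+2\eta}{a+\eta}\le\frac{3a}{2a+1}.$$

*Proof of statement 2.* The upper bound follows from Propositions 1 and 2. For the lower bound, apply a weight-monotone method with values in $\mathcal W_\eta$ to $A=A[1,a]$ and $A'=A[a,a]$. By Theorem 1, $w_b(A)\ge w_b^*(A)$ and $\epsilon_{W(A')}=(\eta'/B')\,w_b(A')$. Therefore
$$\frac{\epsilon_{W(A')}}{\epsilon^*(A')}=\frac{w_b(A')}{w_b^*(A')}\ge\frac{w_b(A)}{w_b^*(A')}\ge\frac{w_b^*(A)}{w_b^*(A')}.$$
By the proof of Theorem 2, the last ratio can be made arbitrarily close to $2$.

*Proof of statement 3.* The lower bound follows from Theorem 3 as $a\to\infty$. For the upper bound, write $z=s-pq$ and $N=p+1+\mu z/s$, and define
$$f_3(p,q,s)=q+e,\qquad e=\begin{cases}z/(p+1)&\text{if }z\le0,\\ \min\{z/p,\ \varphi z/N\}&\text{if }z\ge0.\end{cases}$$

*Step 1: $f_3$ is admissible.* For $z\le0$ it agrees with $f_1$. For $z>0$, we have
$$\frac{\varphi z}N=\frac{\varphi}{(p+1)/z+\mu/s}.$$
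All the required properties follow from this form, except that $f_3$ is non-decreasing in $q$. On the three pieces, $\partial e/\partial q$ equals $-p/(p+1)$, $-1$ and $-\varphi p(p+1)/N^2$. On the last piece, $\varphi p\le N$ and $p+1\le N$. So the slope is always at least $-1$, as needed.

*Step 2: the objective value.* Apply the balanced method of $f_3$ to a PCS, and put $\lambda=\max_je_j(\beta)=-\min_je_j(\beta)$.

For $z\ge0$, we have $N\le p+1+\mu\le\varphi(p+1)$, so $z/(p+1)\le e\le z/p$. Hence $|s-pf_3|=|z-pe|\le|e|$, and this also holds for $z\le0$. Consequently, $\epsilon_W=\lambda/\sum_ky_k$. We may assume that $\lambda>0$.

*Step 3: comparison with $\eta$ and $T$.* Choose $u,l\in D_0$ with $e_u(\beta)=-\lambda$ and $e_l(\beta)=\lambda$. Then $r_u=\beta+(p_u+1)\lambda$. Put $\kappa=\varphi-\mu\lambda/\beta$. We claim that
$$\lambda\le\beta/2,\qquad1\le\kappa\le\varphi,\qquad(p_l+1)\lambda\le\kappa(\beta-r_l).\tag{8}$$
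The second assertion follows from the first, since $\varphi-\mu/2=1$.

If $l\in D$, then $z=\beta-r_l\in(0,\beta)$ and
$$\lambda\le\frac{\varphi}{(p_l+1)/z+\mu/\beta}\le\frac{\varphi\beta}{2+\mu}=\frac\beta2 .$$
The left inequality rearranges to the third assertion.

If $l=0$, then $u\in D$ and $\lambda=q_u-y_u<a$. So $\beta=a+\lambda>2\lambda$, and the third assertion reads $\lambda\le\kappa\lambda$. This proves (8).

By (8), $r_u-r_l\ge(p_u+p_l+2)\lambda/\kappa$, so $\eta\ge\lambda/\kappa>0$. Put $\theta=\lambda/\eta\le\kappa$. By (1) and (8),
$$\theta T\le\theta r_l+(p_l+2)\lambda\le\kappa\beta+\lambda .$$

*Step 4: comparison of the weights.* Since $\epsilon_W/\epsilon^*=\theta\sum_kx_k/\sum_ky_k$, it suffices to show that $\theta x_k\le\varphi y_k$ for every $k$.

For $k=w$, this is $\theta\le\varphi$. For $k=b$, we have $\theta B=\theta T-\lambda\le\kappa\beta\le\varphi\beta$. For $k\in D$,
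$$\theta x_k\le\min\Big\{\kappa q_k+\lambda,\ \frac{\kappa\beta+\lambda}{p_k}\Big\}.$$
Since $\mu>1$, we have $\kappa\beta+\lambda\le\varphi\beta$. This settles the case $y_k\ge\beta/p_k$, which covers the first two pieces of $f_3$. On the third piece, Lemma 2 applied to $p_k$, $q_k/\beta$ and $\lambda/\beta$ gives $\theta x_k\le\varphi y_k$. ∎

### 3.4 Numerical Examples

The extremal constructions above use many criteria. The following examples show that violations also occur in small problems on the Saaty scale.

**Example 1 (weights).** Let $A_b=(1,p,3,3,3,9)$ and $A_w=(9,q,2,2,2,1)^T$. In each row of the table, the two vectors order the criteria in the same way. The pair $(2,0)$ is critical, with $\eta=5/4$, $7/4$ and $3$ respectively.

| $(p,q)$ | $w_1^*$ | $w_2^*$ | $w_1$ under $F_1$ | $w_2$ under $F_1$ | $\epsilon_W/\epsilon^*$ for $F_1$ |
|---|---|---|---|---|---|
| $(2,7)$ | 0.3832 | 0.2150 | 0.3914 | 0.2196 | 1.021 |
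| $(2,8)$ | 0.3675 | 0.2137 | 0.3900 | 0.2268 | 1.061 |
| $(3,8)$ | 0.3636 | 0.1515 | 0.4211 | 0.1754 | 1.158 |

The change from the first row to the second favours $c_2$, but $w_2^*$ falls from $23/107$ to $25/117$. The change from the second row to the third favours $c_1$, but $w_1^*$ falls from $43/117$ to $4/11$. Under $F_1$, the favoured weight rises in both cases.

**Example 2 (ranks).** Let $A_b=(1,4,3,9)$ and $A_w=(9,q,1,1)^T$.

- For $q=5$, we get $\eta=17/9$ and the optimal weight set $(95,28,26,9)/158$.
- For $q=7$, we get $\eta=19/6$ and the optimal weight set $(73,23,25,6)/127$.

So a more favourable judgment of $c_2$ moves it from above $c_3$ to below $c_3$. Under $F_1$, the ratio $w_2/w_3$ rises from $28/26$ to $92/79$.

## 4 Conclusions and Future Directions

The low sensitivity found in [7] is not the worst behaviour of the linear BWM. With many criteria and a wide scale, a favourable change can remove almost half of the weight of the best criterion, and almost two fifths of the weight of any other criterion. It can never remove more. Every weight-monotone replacement has worst-case cost at least $27/19$ on the Saaty scale when the number of criteria is unrestricted. The closed form (5) is a simple remedy. It is ratio-monotone, reacts to every $a_{bi}$ and $a_{iw}$ with $i\in D$, keeps the best-to-worst ratio of the linear model, and stays within a factor $\Gamma(a)<2$ of the optimum.

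Two problems remain open. We have not determined the least cost of a monotone method over all PCSs, which Theorem 4 places between $3/2$ and $(1+\sqrt5)/2$. The exact form of Theorem 2 for fixed $n$ and $a_{bw}$ is also unknown, and it would be useful for small applications.
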